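# Two Inequalities Decide Whether Strong Duality of a Semidefinite Program Survives All Linear Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subproblems in a branch-and-cut tree for a mixed-integer semidefinite program arise from the root relaxation by adding linear inequalities. Gally, Pfetsch, and Ulbrich showed that all feasible subproblems inherit strong duality if the optimal set at the root is nonempty and compact. We replace this hypothesis by a necessary and sufficient one, allowing arbitrary linear inequalities. If any finite set of inequalities creates a duality gap, then two explicit inequalities do, while one is not always enough. We obtain analogous criteria for strong duality with attainment and for Farkas certificates. For objectives that are nonconstant on the feasible set, we also characterize the inheritance of Lagrange multipliers. Deciding whether a gap can be created is $\exists\mathbb R$-complete, even for strictly feasible problems whose optimal set is a half-line. The bound of two extends to products of hyperbolicity cones and cones with polyhedral proper faces, but no constant bound holds for all closed convex cones.

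## 1. Introduction

A branch-and-bound solver for mixed-integer semidefinite programs passes a large number of semidefinite programs (SDPs) to a primal-dual method. It needs their primal and dual values to agree, which we call *strong duality*. It also needs optimal solutions to branch on and certificates for infeasible nodes. Outer approximation methods rely on similar properties, see Coey et al. [2]. Since the subproblems are not known in advance, one would like to read these properties off the root relaxation.

Gally, Pfetsch, and Ulbrich [5, Theorems 1 and 2] proved that strong duality and attainment are preserved under linear constraints, provided that the optimal set at the root is nonempty and compact and the new problem is feasible. An example of Friberg [4] shows that compactness cannot simply be dropped. On the other hand, linear programs show that it is not necessary.

The goal of this article is to determine exactly when inheritance holds. Section 3 introduces the subproblems, and Section 4 collects tools that are valid for every closed convex cone. Section 5 contains the main result, Theorem 1, which makes no assumption on the root SDP. Some finite set of linear inequalities creates a gap if and only if two inequalities do. This happens if and only if the data admit a finite certificate, from which the two inequalities can be read off. The theorem also covers attainment and infeasible nodes, and it yields blockwise sufficient conditions that are weaker than compactness. In Section 6, we show that for an objective that is nonconstant on the feasible set, multipliers are inherited only if the SDP reduces to a linear program. Section 7 determines the complexity of the criterion for gaps, and Section 8 treats other cones.

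The closest work beyond [5] concerns a single problem or constraint system. Pataki characterized the semidefinite systems that have multipliers for every bounded objective [13], as well as the two-variable SDPs with a gap [14]. The $2\times2$ pattern in our certificate is the one he identified in [13]. Lourenço et al. [9], Liu and Pataki [7], and Pataki and Touzov [15] describe weak infeasibility by facial reduction sequences, which go back to Borwein and Wolkowicz [1]. We use these sequences as well. Kocuk and Morán [6] establish subadditive duality for the mixed-integer problem itself, which is a different question. We are not aware of an earlier exact condition for inheritance, or of a dimension-free bound on the number of inequalities needed to destroy it.

## 2. Notation

We write $[n]:=\{1,\dots,n\}$. The space $S_n$ of symmetric $n\times n$ matrices carries the trace inner product $A\bullet B$ and the norm $\|\cdot\|_F$. Its cone of positive semidefinite (psd) matrices is $S_n^+$. A matrix $B$ is *psd on* a subspace $V$ if $x^\top Bx\ge0$ for all $x\in V$. Closure, relative interior, and affine hull are denoted by $\operatorname{cl}$, $\operatorname{ri}$, and $\operatorname{aff}$. The dual of a cone $K$ is $K^*$, and $b^\perp:=\{u:b^\top u=0\}$.

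## 3. Subproblems and Their Defects

Let $K$ be a closed convex cone in a Euclidean space $E$ with inner product $\bullet$. The main case is $K=S_n^+$. For $C,A_1,\dots,A_m\in E$ and $b\in\mathbb R^m$, define
$$L(u):=-\sum_{i=1}^mA_iu_i,\qquad Z(y):=C+L(y),\qquad F:=\{y\in\mathbb R^m:Z(y)\in K\},$$
and $\mathcal A(X):=(A_i\bullet X)_{i\in[m]}$. A *subproblem* is given by a polyhedron $Q=\{y:Gy\le h\}$ with arbitrary real coefficients. It leads to the pair
$$(\mathrm D_Q)\quad\begin{aligned}\sup\ \ &b^\top y\\ \text{s.t.}\ \ &Z(y)\in K,\\ &Gy\le h,\end{aligned}\qquad\qquad(\mathrm P_Q)\quad\begin{aligned}\inf\ \ &C\bullet X+h^\top\lambda\\ \text{s.t.}\ \ &\mathcal A(X)+G^\top\lambda=b,\\ &X\in K^*,\ \lambda\ge0,\end{aligned}$$
with values $d(Q)\le p(Q)$. The root problems, without inequalities, are (D) and (P). We call $Q$ *feasible* if $F\cap Q\ne\emptyset$.

If $X\in K^*$, $\lambda\ge0$, and $\mathcal A(X)+G^\top\lambda=\mu b$ for some $\mu\in\mathbb R$, then
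$$X\bullet Z(y)\le C\bullet X+h^\top\lambda-\mu\,b^\top y\qquad\forall y\in Q.\tag{1}$$
Such a pair $(X,\lambda)$ with $\mu=0$ and $C\bullet X+h^\top\lambda<0$ is a *Farkas certificate*. We consider three possible *defects* of a subproblem:

- **(W)** $Q$ is infeasible, but has no Farkas certificate.
- **(A)** $Q$ is feasible, and either $d(Q)<p(Q)$ or $d(Q)$ is finite and not attained.
- **(G)** $Q$ is feasible and $d(Q)<p(Q)$.

For $K=S_n^+$, Theorem 2 of [5] shows that (A) never occurs if the set of optimal matrices $Z(y)$ of (D) is nonempty and compact.

## 4. Almost Feasible Sets

A set $S\subseteq\mathbb R^m$ is *almost feasible* if $\inf_{y\in S}\operatorname{dist}(Z(y),K)=0$. The first two lemmas are known, and we include their short proofs. The first is a form of Duffin's asymptotic duality [3].

**Lemma 1.** *A subproblem $Q$ has no Farkas certificate if and only if it is almost feasible. If $Q$ is feasible and $t\in\mathbb R$, then $p(Q)\ge t$ if and only if $\{y\in Q:b^\top y\ge t\}$ is almost feasible.*

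*Proof.* By (1), a certificate excludes almost feasibility. Conversely, suppose that $Q$ is not almost feasible. If $Q=\emptyset$, the linear Farkas lemma gives a certificate with $X=0$. Otherwise, strong separation of $Z(Q)$ from $K$ gives $X\in K^*$ with $\sup_{y\in Q}X\bullet Z(y)<0$, and LP-duality supplies $\lambda$.

A certificate for $\{y\in Q:b^\top y\ge t\}$ consists of $X\in K^*$, $\lambda\ge0$, and $\mu\ge0$ with $\mathcal A(X)+G^\top\lambda=\mu b$ and $C\bullet X+h^\top\lambda<\mu t$. Feasibility of $Q$ forces $\mu>0$. Thus, a certificate exists if and only if $p(Q)<t$. □

A *chain* is a sequence $u_1,\dots,u_k\in\mathbb R^m$ such that, starting from $K_0:=K$,
$$L(u_j)\in K_{j-1},\qquad K_j:=\operatorname{cl}\big(K_{j-1}+\mathbb RL(u_j)\big)\qquad\forall j\in[k].$$
Thus, $K_j$ is the tangent cone of $K_{j-1}$ at $L(u_j)$, and
$$K_j=\operatorname{cl}\big(K+\operatorname{span}(L(u_1),\dots,L(u_j))\big).$$
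These are the lexicographic tangent cones of Roshchina and Tunçel [17].

**Lemma 2** (cf. [7, 9])**.** *An affine space $T$ with direction space $M$ is almost feasible if and only if $Z(\bar y)\in K_k$ for some $\bar y\in T$ and some chain $u_1,\dots,u_k\in M$, $k\ge0$.*

*Proof.* For any $y\in T$, almost feasibility means $Z(y)\in\operatorname{cl}(K+L(M))$. This cone contains $K_k$, which proves sufficiency.

For necessity, extend a chain as long as some $u\in M$ has $L(u)\in K_k\setminus(-K_k)$. Each step enlarges the lineality space, so the process stops. Then $K_k\cap L(M)$ is a subspace, and $K_k+L(M)$ is closed by [16, Corollary 9.1.3]. Hence, $Z(y)\in K_k+L(M)$. □

We call $\bar y$ *critical* for a chain of length $k\ge1$ if
$$Z(\bar y)\in K_k\setminus\big(K_{k-1}+\mathbb RL(u_k)\big).$$
For an element $D$ of a convex cone $K'$, we have $Y\in K'+\mathbb RD$ if and only if $Y+sD\in K'$ for all large $s$. Consequently, for $(D',D'')\in K'\times K''$,
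$$(K'\times K'')+\mathbb R(D',D'')=(K'+\mathbb RD')\times(K''+\mathbb RD'').\tag{2}$$
For a product cone, the $K_j$ are therefore formed factor by factor, and a critical point is critical for one of the factors. This factor cannot be polyhedral, since the closures then add nothing.

The next lemma turns a defect of a subproblem into a condition in which the added inequalities no longer appear.

**Lemma 3.** *Let $Q$ be a subproblem.*

1. *If $Q$ has defect (W), then some chain has a critical point.*
2. *If $Q$ has defect (A) and $y^0\in F\cap Q$, then some chain in $b^\perp$ has a critical point $\bar y$ with $b^\top\bar y>b^\top y^0$.*
3. *If $y^0\in F\cap Q$ and $d(Q)\le t<p(Q)$, then some chain in $b^\perp$ has a critical point $\bar y$ with $b^\top\bar y>t$ and $Z(\bar y)-\theta Z(y^0)\in K_k$ for some $\theta>0$.*

*Proof.* Let $G$ have $r$ rows. We work with $\hat Z(y):=(Z(y),h-Gy)$ and $\hat K:=K\times\mathbb R^r_+$, and define a subspace $M$ and a set $\Omega$ as follows.

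- In case 1, let $M=\Omega=\mathbb R^m$.
- In case 2, choose a real $t'\le p(Q)$ such that $b^\top y<t'$ for all $y\in F\cap Q$. Let $M=b^\perp$ and $\Omega=\{y:b^\top y\ge t'\}$.
- In case 3, choose $t'\in(t,p(Q))$. Let $M=b^\perp$ and $\Omega=\{y:b^\top y>t\}$.

In each case, $\Omega+M=\Omega$ and $\Omega\cap F\cap Q=\emptyset$.

We claim that $\Omega$ contains a translate of $M$ that is almost feasible for $(\hat Z,\hat K)$. In case 1, this follows from Lemma 1. In the other cases, Lemma 1 gives points $y^i\in Q$, $i\ge1$, with $b^\top y^i\ge t'>b^\top y^0$ and $\operatorname{dist}(Z(y^i),K)\to0$. Move each $y^i$ towards $y^0$ until its objective value is $t'$. It stays in $Q$, and by convexity the distance does not increase. This proves the claim.

By Lemma 2, there are $\bar y\in\Omega$ and a chain in $M$ with $\hat Z(\bar y)\in\hat K_k$. Among all such points and chains, choose $k$ minimal. Then $k\ge1$, since $\Omega\cap F\cap Q=\emptyset$. In case 3, replace $\bar y$ by $(1-\theta)\bar y+\theta y^0$ for small $\theta>0$. This preserves $\bar y\in\Omega$ and $\hat Z(\bar y)\in\hat K_k$, and it yields $Z(\bar y)-\theta Z(y^0)\in K_k$.

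All points $\bar y+su_k$ lie in $\Omega$. By minimality of $k$, none of them is mapped into $\hat K_{k-1}$. Hence, $\bar y$ is critical for $\hat K$, and by (2) it is critical for the factor $K$. □

For the opposite direction, we need to construct defective subproblems.

**Lemma 4.** *Let $T$ be almost feasible, and let $f$ and $g$ be affine functions with*
$$f\ge0\text{ on }F,\qquad g\le0\text{ on }\{y\in F:f(y)=0\},\qquad f=0\text{ and }g=1\text{ on }T.\tag{3}$$
*Then $\{y:f(y)\le0,\ g(y)\ge1\}$ has defect (W).*

*Suppose in addition that $b^\top y$ has a constant value $\bar t$ on $T$ and that $y^0\in F$ satisfies $b^\top y^0<\bar t$. Let $s(y):=(\bar t-b^\top y)/(\bar t-b^\top y^0)$ and $\beta:=\max\{1,1-g(y^0)\}$. Then*
$$Q':=\{y:\ f(y)\le f(y^0)\,s(y),\ \ 1-g(y)\le\beta\,s(y)\}\tag{4}$$
*has defect (A), and $p(Q')\ge\bar t$. If $f(y^0)=0$, then $Q'$ has defect (G). If also $g(y^0)=0$, then $d(Q')=b^\top y^0$.*

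*Proof.* The first polyhedron contains $T$ and misses $F$, so Lemma 1 applies.

The polyhedron $Q'$ contains $y^0$ and $T$. It is thus feasible, and $p(Q')\ge\bar t$ by Lemma 1. Let $y\in F\cap Q'$. If $f(y^0)s(y)\le0$, then $f(y)=0$, hence $g(y)\le0$, and therefore $s(y)\ge1/\beta$. In particular, $s(y)\le0$ is impossible. Thus, $b^\top y<\bar t$ on $F\cap Q'$, which gives (A). If $f(y^0)=0$, then $s\ge1/\beta$ on $F\cap Q'$, which gives (G). If also $g(y^0)=0$, then $\beta=1$ and $y^0$ is optimal. □

## 5. Strong Duality under Arbitrary Inequalities

In Sections 5 to 7, let $K=S_n^+$. We first describe the cones $K_j$ by means of a standard fact, see, e.g., [13].

**Lemma 5.** *Let $D$ be psd on a subspace $V$, and let $B$ be psd on $V':=\{x\in V:x^\top Dx=0\}$. Exactly one of the following holds:*

1. *$B+sD$ is psd on $V$ for some $s\in\mathbb R$.*
2. *There are $v\in V'$ and $w\in V$ with $v^\top Bv=0$ and $w^\top Bv=1$.*

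*Proof.* In the second case, $v^\top(B+sD)v=0$ and $w^\top(B+sD)v=1$ for all $s$, which excludes the first. If the second case fails, then the bilinear forms $B$ and $D$ vanish on $N\times V$, where $N:=\{v\in V':v^\top Bv=0\}$. Within $V\cap N^\perp$, the form $B$ is positive definite on the kernel $V'\cap N^\perp$ of $D$. By the Schur complement, $B+sD$ is positive definite on $V\cap N^\perp$ for large $s$, and thus psd on $V$. □

For $B+\varepsilon I_n$ with $\varepsilon>0$, the first alternative always holds. By induction, the chains are therefore exactly the sequences for which, with $V_0:=\mathbb R^n$,
$$L(u_j)\text{ is psd on }V_{j-1},\qquad V_j:=\{x\in V_{j-1}:x^\top L(u_j)x=0\}\qquad\forall j\in[k],\tag{5}$$
and the corresponding cones are
$$K_j=\{B\in S_n:B\text{ is psd on }V_j\}.\tag{6}$$

An *obstruction* consists of directions $u_1,\dots,u_k$ satisfying (5), where $1\le k\le n$, a point $\bar y\in\mathbb R^m$, and vectors $v\in V_k$, $w\in V_{k-1}$ such that
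$$Z(\bar y)\text{ is psd on }V_k,\qquad v^\top Z(\bar y)v=0,\qquad w^\top Z(\bar y)v=1.\tag{7}$$
Note that (7) implies $w\notin V_k$. We distinguish three types:

- Every obstruction is of *type (W)*.
- It is of *type (A)* if $u_1,\dots,u_k\in b^\perp$ and $b^\top y^0<b^\top\bar y$ for some $y^0\in F$.
- It is of *type (G)* if, moreover, this $y^0$ can be chosen with $Z(y^0)v=0$.

**Theorem 1.** *Let (D) be an arbitrary SDP. For each of the defects (W), (A), and (G), the following are equivalent:*

1. *Some subproblem has this defect.*
2. *Some subproblem with at most two inequalities has this defect.*
3. *There is an obstruction of this type.*

*For an obstruction of type (G), a gap is created by*
$$v^\top Z(y)v\le0,\qquad b^\top(y-y^0)\le\big(b^\top(\bar y-y^0)\big)\,w^\top Z(y)v.\tag{8}$$
*Moreover, the supremum of $p(Q)-d(Q)$ over the subproblems with defect (G) does not change if at most two inequalities are allowed.*

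*Proof.* Clearly, statement 2 implies statement 1.

Assume statement 1 for a subproblem $Q$. The corresponding case of Lemma 3 gives a chain with a critical point $\bar y$. By (6), the first alternative of Lemma 5 fails for $V=V_{k-1}$, $D=L(u_k)$, and $B=Z(\bar y)$. We obtain $v$ and $w$ as in (7). In case (G), we also have $b^\top\bar y>t\ge d(Q)\ge b^\top y^0$ and
$$0=v^\top Z(\bar y)v\ge\theta\,v^\top Z(y^0)v\ge0,$$
so $Z(y^0)v=0$. Finally, delete all $u_j$ with $V_j=V_{j-1}$. The last direction is not among them, and at most $n$ directions remain. This proves statement 3.

Assume statement 3. By Lemma 2 and (6), $T:=\bar y+\operatorname{span}(u_1,\dots,u_k)$ is almost feasible. For every $j\in[k]$, we have $v\in V_j$ and $w\in V_{j-1}$, so (5) gives $v^\top L(u_j)v=w^\top L(u_j)v=0$. Hence, the functions
$$f(y):=v^\top Z(y)v,\qquad g(y):=w^\top Z(y)v$$
equal $0$ and $1$ on $T$, respectively. For $y\in F$, we have $f(y)\ge0$, and $f(y)=0$ implies $Z(y)v=0$ and thus $g(y)=0$. Therefore, (3) holds, and Lemma 4 yields statement 2.

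In case (G), we have $f(y^0)=g(y^0)=0$, so (4) becomes (8). If the obstruction was obtained from $Q$ and $t\in[d(Q),p(Q))$ as above, then
$$p(Q')-d(Q')\ge b^\top\bar y-b^\top y^0>t-d(Q).$$
Letting $t\to p(Q)$ proves the last claim. □

The number two cannot be lowered for any of the three defects.

**Example 1.** Consider the strictly feasible problem
$$\sup\ y_4\quad\text{s.t.}\quad Y:=\begin{pmatrix}y_1&y_4-y_2\\ y_4-y_2&y_3\end{pmatrix}\succeq0,\quad0\le y_4\le1,$$
where the bounds are $1\times1$ blocks of $Z$. The branching constraints $y_1\le0$ and $y_2\le0$ force $y_4=0$, but they admit the almost feasible line $\{(0,0,s,1):s\in\mathbb R\}$. Thus, (G) and (A) occur, and by Theorem 1 so does (W).

A subproblem $Q$ with one inequality can be written as $B\bullet Y+ay_4\le\alpha$. Suppose that $\{y\in Q:y_4\ge t\}$ is almost feasible. Along a suitable approximating sequence, $y_4$ tends to some $\tau\in[0,1]$ with $\tau\ge t$. If $B\succeq0$, then $\liminf B\bullet Y\ge0$, so $(Y,y_4)=(0,\tau)$ is feasible. Otherwise, $B\bullet Y$ is unbounded below on $S_2^+$, and there is again a feasible point with $y_4=\tau$. By Lemma 1, $Q$ has no defect.

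**Remark 1.**

1. Theorem 1 contains Theorem 2 of [5]. Suppose that the set of optimal $Z(y)$ of (D) is nonempty and bounded. Then $u\in b^\perp$ and $L(u)\succeq0$ imply $L(u)=0$. Thus, $V_k=\mathbb R^n$ for every chain in $b^\perp$, and there is no obstruction of type (A). For the same reason, the closed convex set of optimal $Z(y)$ of a feasible subproblem has no nonzero recession direction, so it is compact.

2. The theorem also applies when inequalities on $X$ are added to (P). Parametrizing the solutions of $\mathcal A(X)=b$ brings (P) into the form (D) and preserves the conic dual, see Todd [20]. Each added inequality remains one inequality.

3. Theorem 1 of [5] is stated for an added equation $A_{m+1}\bullet X=b_{m+1}$ with $X\in S^+_{n+1}$. If $(A_{m+1})_{n+1,n+1}\ne0$, a congruence turns this into an inequality with a slack variable, which is covered here. If this entry vanishes, the statement as printed can fail. Take $\inf\{X_{22}:X_{11}=0,\ X\in S_2^+\}$, with optimal set $\{0\}$, and add $X_{22}+2X_{13}=1$. The result is essentially [14, Example 1] and has gap $1$. The results of [5] on ordinary linear constraints remain true.

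4. As in [5], we allow all linear inequalities. If only bounds on prescribed integer variables are added, the absence of obstructions is still sufficient, but it need not be necessary.

Obstructions can be excluded one block at a time. This gives conditions that allow empty or unbounded optimal sets.

**Corollary 1.** *Let $C,A_1,\dots,A_m$ have a common block diagonal structure, and let each block satisfy one of the following conditions:*

- *(a) Some feasible $X$ of (P) is positive definite in this block.*
- *(b) This block of $Z(y)$ has size one or is of the form $\left(\begin{smallmatrix}I&a(y)\\ a(y)^\top&\alpha(y)\end{smallmatrix}\right)$ with scalar $\alpha(y)$, i.e., it expresses $\|a(y)\|^2\le\alpha(y)$.*
- *(c) In this block, $A_1,\dots,A_m$ commute, while $C$ is arbitrary.*

*Then strong duality holds for every feasible subproblem. If each block satisfies (a) or (b), then $d(Q)$ is also attained whenever it is finite.*

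*Proof.* Suppose that there is an obstruction of type (G), or of type (A) for the second claim. By induction, each $V_j$ is a direct sum of subspaces belonging to the blocks. The contributions of the blocks to $v^\top Z(\bar y)v$ are nonnegative and hence zero, while some block contributes to $w^\top Z(\bar y)v$. After restricting and rescaling, we may thus assume that $v$ and $w$ are supported in one block.

With $T$ as in the proof of Theorem 1, choose $y^i\in T$ and $\varepsilon_i\to0$ such that $Z_i:=Z(y^i)+\varepsilon_iI_n\succeq0$. Then $v^\top Z_iv\to0$ and $w^\top Z_iv\to1$. By the Cauchy–Schwarz inequality,
$$(Z_iv)_\ell\to0\quad\text{whenever the sequence }(Z_i)_{\ell\ell}\text{ is bounded.}\tag{9}$$
We derive a contradiction for each kind of block.

(a) We have $X\bullet L(u_j)=-b^\top u_j=0$. By (5) and induction, the range of $X$ lies in every $V_j$. This range projects onto the whole coordinate space of the block. The direct sum $V_k$ therefore contains this space, contradicting $w\notin V_k$.

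(b) Within the block, (9) applies to all entries but the last. The last entry of $v$ is nonzero, since otherwise $v^\top Z(\bar y)v=\|v\|^2>0$. Thus, $v^\top Z_iv\to0$ forces the last entry of $Z_iv$ to tend to zero as well. This contradicts $w^\top Z_iv\to1$.

(c) Restrict to the block and diagonalize $A_1,\dots,A_m$ by a common orthogonal transformation. Then $\Delta_i:=Z_i-Z(y^0)$ is diagonal, its entries are bounded below, and $Z_iv=\Delta_iv$. If $v_\ell=0$, then $(Z_iv)_\ell=0$. If $v_\ell\ne0$, then $v^\top\Delta_iv\to0$ shows that $(\Delta_i)_{\ell\ell}$ is bounded, so (9) applies. Again $Z_iv\to0$, a contradiction. □

Two special cases are known. Blocks of kind (a) together with linear constraints correspond to the partial polyhedral Slater condition, see [10]. Blocks of kind (b) alone give convex quadratically constrained programs, see, e.g., [12].

## 6. Inheritance of Multipliers

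A feasible subproblem with $d(Q)<\infty$ *has multipliers* if $(\mathrm P_Q)$ has a feasible solution of value $d(Q)$. An example in [5, Remark 5] shows that branching can destroy this property. For arbitrary inequalities, the following holds.

**Theorem 2.** *Assume that $b^\top y$ is not constant on $F$. Then the following are equivalent:*

1. *Every feasible subproblem with finite value has multipliers.*
2. *Every feasible subproblem with finite value and at most two inequalities has multipliers.*
3. *There are finitely many $v_1,\dots,v_q\in\mathbb R^n$ with $F=\{y:v_i^\top Z(y)v_i\ge0\ \ \forall i\in[q]\}$.*

*Proof.* Under statement 3, each subproblem is a linear program. An optimal LP-dual solution $(\mu,\lambda)$ gives the multipliers $(\sum_i\mu_iv_iv_i^\top,\lambda)$. This proves statement 1, which implies statement 2.

Now assume statement 2. Adapting an argument of [13], we first show
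$$y^0\in F,\quad b^\top u>0,\quad L(u)\text{ psd on }\ker Z(y^0)\quad\Longrightarrow\quad y^0+\varepsilon u\in F\text{ for some }\varepsilon>0.\tag{10}$$
Otherwise, Lemma 5 with $D=Z(y^0)$ and $B=L(u)$ gives, after scaling, $v\in\ker Z(y^0)$ and $w$ with $v^\top L(u)v=0$ and $w^\top L(u)v=b^\top u$. The subproblem
$$Q:=\{y:v^\top Z(y)v\le0,\ \ b^\top(y-y^0)\le w^\top Z(y)v\}$$
contains $y^0$ and $y^0+u$, and $d(Q)=b^\top y^0$. By (1), its multipliers satisfy $X\bullet Z(y)\le b^\top(y^0-y)$ on $Q$. For $y=y^0$, this shows that the range of $X$ lies in $\ker Z(y^0)$, so $X\bullet L(u)\ge0$. For $y=y^0+u$, it gives $X\bullet L(u)<0$. This contradiction proves (10).

Next, we describe $\operatorname{aff}F$. Let $M$ be its direction space, let $\tilde y\in\operatorname{ri}F$, and let $N:=\ker Z(\tilde y)$. Then $N\subseteq\ker Z(y)$ for all $y\in F$, and hence for all $y\in\operatorname{aff}F$. Suppose that $L(u)$ is psd on $N$. By assumption, there is $u'\in M$ with $b^\top(u+u')>0$. Applying (10) at $\tilde y$ gives $u+u'\in M$, so $u\in M$.

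Consequently, each unit vector $u\in M^\perp$ satisfies $v^\top L(u)v<0$ for some $v\in N$. By compactness of the sphere, finitely many $v$ suffice. Their inequalities $v^\top Z(y)v\ge0$ describe $\operatorname{aff}F$.

From now on, we work in $\operatorname{aff}F$ and may assume $F\ne\operatorname{aff}F$. Let $Z'(y)$ be the restriction of $Z(y)$ to $N^\perp$. Then $F$ is given by $Z'(y)\succeq0$, and $Z'(\tilde y)\succ0$. By [16, Theorem 18.8], $F$ is the intersection of its tangent halfspaces, i.e., of the supporting halfspaces whose boundary $H$ is the unique supporting hyperplane at some $y^0\in F$.

Fix such $H$ and $y^0$. The matrix $Z'(y^0)$ is singular. For every nonzero $v\in\ker Z'(y^0)$, the function $v^\top Z(y)v$ is nonnegative on $F$, zero at $y^0$, and positive at $\tilde y$. It therefore defines the tangent halfspace. It also follows that the quadratic form $L(u)$ vanishes on $\ker Z(y^0)$ for all $u$ parallel to $H$.

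It remains to show that there are only finitely many $H$. If the objective is constant on $H$, then $H$ is a level set that supports $F$, and there are at most two of these. Otherwise, apply (10) to a basis of directions $u$ of $H$ with $b^\top u>0$. This shows that $F\cap H$ has nonempty interior in $H$. The nonzero polynomial $\det Z'$ vanishes on $F\cap H$ and hence on $H$. Since its degree is at most $n$, this can happen for at most $n$ hyperplanes. □

## 7. Complexity

Boundedness of a nonempty optimal set can be tested by searching for a recession direction, which is a semidefinite feasibility problem. We now show that the exact criterion is hard already for a single recession direction. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals.

**Theorem 3.** *Given an SDP (D) with rational data, deciding whether some subproblem has defect (G) is $\exists\mathbb R$-complete. Hardness holds even if (D) is strictly feasible and its optimal set is a half-line.*

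*Proof.* For membership, we express an obstruction of type (G) by a system of polynomial size. Prepending zero directions, we may take $k=n$. Represent $V_j$ by its orthogonal projector $\Pi_j$, with $\Pi_0=I_n$, and let $B_j:=\Pi_{j-1}L(u_j)\Pi_{j-1}$. After a positive rescaling of the $u_j$, condition (5) reads
$$\Pi_j=\Pi_j^\top=\Pi_j^2=\Pi_j\Pi_{j-1},\qquad B_j\Pi_j=0,\qquad B_j\succeq\Pi_{j-1}-\Pi_j.$$
The remaining conditions are polynomial equations, one strict inequality, and psd constraints. Each psd constraint can be expressed by a Gram factorization.

For hardness, we use a result of Schaefer [19]: deciding whether polynomials of degree at most two have a common zero $\xi$ in the unit ball is $\exists\mathbb R$-complete. Homogenize with a variable $\xi_0$ and add the form $\|\xi\|^2+\eta^2-\xi_0^2$ with a new variable $\eta$. It is thus $\exists\mathbb R$-hard to decide, for rational matrices $R_i\in S_q$, whether
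$$\mathcal L:=\{Y\in S_q:R_i\bullet Y=0\ \ \forall i\}$$
contains $xx^\top$ for some unit vector $x$. Using a rational basis of $\mathcal L$, consider the following problem in $Y\in\mathcal L$ and $\tau,\sigma\in\mathbb R$:
$$\sup\ \tau\quad\text{s.t.}\quad\|Y\|_F^2\le1,\qquad\|Y\|_F^2\le2-\tau,\qquad\begin{pmatrix}\sigma I_q&\tau I_q\\ \tau I_q&I_q-Y\end{pmatrix}\succeq0.$$
The first two constraints are written as blocks of kind (b) in Corollary 1. The point $(Y,\tau,\sigma)=(0,0,1)$ is strictly feasible, and the optimal set is $\{(0,2,\sigma):\sigma\ge4\}$.

Suppose that $xx^\top\in\mathcal L$ with $\|x\|=1$, and add the inequality $x^\top Yx\ge1$. The point $(xx^\top,0,0)$ remains feasible. At every feasible point, $(0,x)$ lies in the kernel of the third block, so $\tau=0$. On the other hand, for $\sigma>0$ the point $(xx^\top,1,\sigma)$ satisfies all constraints once $\sigma^{-1}I_{2q}$ is added to the third block. By Lemma 1, the subproblem has a gap of at least $1$.

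Conversely, consider an obstruction of type (G) with $\bar y=(\bar Y,\bar\tau,\bar\sigma)$. In the first block, every $L(u)$ has zero diagonal. By induction, each $L(u_j)$ is psd and hence zero in this block, and each $V_j$ contains its coordinate space. Thus, $\|\bar Y\|_F\le1$, and the $Y$-components of the $u_j$ vanish. Since $u_j\in b^\perp$, only their $\sigma$-components can be nonzero, and $u_k\ne0$.

By the proof of Corollary 1, we may assume that $v$ is supported in the third block. From $v^\top L(u_k)v=0$ we get $v=(0,x)$, where $\|x\|=1$ after scaling. Now $v^\top Z(\bar y)v=0$ gives
$$1=\bar Y\bullet xx^\top\le\|\bar Y\|_F\le1.$$
Equality in the Cauchy–Schwarz inequality yields $xx^\top=\bar Y\in\mathcal L$. □

## 8. Other Cones

The bound of two also holds for the other cones commonly used in mixed-integer conic programming. Hyperbolicity cones include semidefinite and second-order cones. Cones whose proper faces are all polyhedral include $p$-norm cones and all three-dimensional cones, in particular the exponential cone and the three-dimensional power cones.

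We use two published facts. The tangent cone of a closed hyperbolicity cone at any of its points is again a hyperbolicity cone [18]. Moreover, every closed hyperbolicity cone $K'$ is amenable [11] and hence *nice* [8], i.e., $\Gamma^*=(K')^*+\Gamma^\perp$ for each face $\Gamma$ of $K'$.

**Theorem 4.** *Let $K$ be a finite product of closed convex cones, each of which is a hyperbolicity cone or has only polyhedral proper faces. If some subproblem has one of the defects (W), (A), or (G), then some subproblem with at most two inequalities has the same defect.*

*Proof.* Take the chain and the critical point $\bar y$ from Lemma 3. By (2), $\bar y$ is critical for one factor, to which $K$, $Z$, and $L$ now refer. Let $Y:=Z(\bar y)$ and $D_j:=L(u_j)$. It suffices to find $U\in K^*$ and $W$, both orthogonal to all $D_j$, such that
$$U\bullet Y=0,\qquad W\bullet Y=1,\qquad W\bullet S\le0\quad\forall S\in K\cap U^\perp.$$
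Indeed, $f:=U\bullet Z$ and $g:=W\bullet Z$ then satisfy (3) for $T=\bar y+\operatorname{span}(u_1,\dots,u_k)$. In case (G), $U\in K_k^*$ gives $0=f(\bar y)\ge\theta f(y^0)\ge0$. Lemma 4 then proves the claim.

We use the following consequence of [16, Theorem 11.2]. If an affine space misses a closed convex cone $\Gamma$, then some functional in $\Gamma^*$ has a constant value $\gamma\le0$ on the affine space and exceeds $\gamma$ on $\operatorname{ri}\Gamma$.

First, let the proper faces of $K$ be polyhedral. By criticality, $Z(T)$ misses $K$. Let $U$ be a separating functional as above. Since $T$ is almost feasible, $\gamma=0$, and $K\cap U^\perp$ is a proper face. The cone $(K\cap U^\perp)+\operatorname{span}(D_1,\dots,D_k)$ is polyhedral and does not contain $Y$. Separating $Y$ from it gives $W$.

Now let $K$ be a hyperbolicity cone, so that $K':=K_{k-1}$ is nice. We use niceness in a similar way as the proof of [17, Theorem 1]. Choose $U$ in the relative interior of
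$$\Phi:=\{U'\in(K')^*:U'\bullet D_k=U'\bullet Y=0\},$$
and let $\Gamma:=K'\cap U^\perp$. Every element of $\Phi$ vanishes on the face $\Gamma$. This face contains $D_k$ and the lineality space of $K'$, and hence all $D_j$.

Suppose that $Y\in\operatorname{span}\Gamma$. The line $Y+\mathbb RD_k$ then lies in $\operatorname{span}\Gamma$, and it misses $\Gamma$ by criticality. Let $U'\in\Gamma^*$ be a separating functional as above. By niceness, we may assume $U'\in(K')^*$ without changing its values on $\operatorname{span}\Gamma$. Since $U'\bullet D_k=0$ and $Y\in K_k$, we get $\gamma=U'\bullet Y\ge0$. Hence, $\gamma=0$ and $U'\in\Phi$, although $U'$ is positive on $\operatorname{ri}\Gamma$. This is a contradiction.

Thus, there is $W\in\Gamma^\perp$ with $W\bullet Y=1$. Since $K\subseteq K'$, the pair $U,W$ is as required. □

Some assumption on the cone is needed.

**Proposition 1.** *For every $r\ge1$, there is a strictly feasible problem over a closed convex cone for which some subproblem has defect (G), but no subproblem with fewer than $r$ inequalities does.*

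*Proof.* Consider the compact convex set
$$B:=\Big\{x\in[-1,1]^r:\ s^r+\sum_{i=1}^rx_is^{i-1}\ge0\ \ \forall s\in[0,1]\Big\}.$$
A vector $x\ne0$ has a positive multiple in $B$ if and only if its first nonzero entry is positive. Hence, $0$ is an extreme point of $B$, and every line through $0$ contains a nonzero point of $B$. For $x\in B$, let $\varphi(x)$ be the largest $z$ such that $(x,z)$ lies in the convex hull of $\{(x',\|x'\|):x'\in B\}$. Then $\varphi$ is concave and upper semicontinuous, $\varphi(x)\ge\|x\|$, and $\varphi(0)=0$. The set
$$F:=\{(x,\tau,\sigma)\in B\times[0,1]\times\mathbb R_+:\ \tau^2\le\sigma\varphi(x)\}$$
is closed and convex and has interior points. Let $K$ be the closed conic hull of $\{1\}\times F$, let $Z(y):=(1,y)$, and maximize $\tau$.

The subproblem $x=0$ has value $0$. For $x\in B\setminus\{0\}$, the point $(0,1,1/\|x\|)$ is within distance $\|x\|$ of $F$. Letting $x\to0$, Lemma 1 shows that this subproblem has a gap.

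Now let $Q$ be feasible with fewer than $r$ inequalities. Then there is $x'\in B\setminus\{0\}$ such that $(x',0,0)\in\ker G$. For a real $t\le p(Q)$, Lemma 1 gives points $(x^i,\tau_i,\sigma_i)\in Q$ with $\tau_i\ge t$ whose images approach $K$. Along a subsequence, $(x^i,\tau_i)\to(\bar x,\bar\tau)\in B\times[0,1]$, and $\sigma_i$ converges or tends to $+\infty$.

If $\sigma_i$ converges, the limit point is feasible. Otherwise, $\sigma$ has a nonpositive coefficient in each inequality of $Q$, so $(\bar x,\bar\tau,\sigma)\in Q$ for all large $\sigma$. If $\bar x\ne0$, this point lies in $F$ for large $\sigma$. If $\bar x=0$, then $(x',\bar\tau,\sigma)\in F\cap Q$ for large $\sigma$. In all cases $d(Q)\ge t$, and therefore $d(Q)=p(Q)$. □

## 9. Conclusions

We have characterized the SDPs for which strong duality, with or without attainment, and Farkas certificates are available after adding arbitrary linear inequalities. In each case, a failure is visible after two inequalities and is explained by a finite certificate in the root data. Although the exact criterion for gaps is hard to test, it can be verified block by block and covers natural classes without a compact optimal set. Multipliers are more fragile: unless the objective is constant on the feasible set, their inheritance forces this set to be a polyhedron.

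Two questions remain open. The first is to find a comparable criterion when only bounds on prescribed integer variables may be added. The second is whether Theorem 4 holds for all nice cones, since our proof uses niceness of the iterated tangent cones.
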